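# Second order ancillary: An integral view from total probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraser, Fraser and Staicu showed that the trajectories of the fitted quantile function partition the sample space and are ancillary, both to second order in moderate deviations. We give a simpler proof, which treats scalar and vector parameters together. The probability carried by a trajectory is an exact $p$-dimensional integral. Laplace's method shows that, to second order and apart from a factor common to all trajectories, a change of parameter cannot decrease this integral. Since total probability is one, the factor is negligible and no appreciable increase is possible either. The argument needs no normal form for the coordinates and no conditional limit theorem, and it bounds the error in total variation by $C(n^{-1}+|\theta-\theta_0|^2)$.

## 1. Introduction

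An ancillary tells us which repetitions of an experiment are comparable with the one in hand, but few models supply one. The classical exception is Fisher's location-scale model $y=\mu1+\sigma z$ [5]. There the standardized residual $\hat z$ has a fixed distribution, and its level set through the data is recovered by holding $\hat z$ fixed and letting $(\mu,\sigma)$ vary.

Fraser, Fraser and Staicu [6] carried this recipe to continuous models with independent coordinates. Write $y=Q_\theta x$ for the vector of coordinate quantile functions, where the reference variable $x$ has a fixed distribution. The contour through a point $y$ with maximum likelihood value $\hat\theta$ is

$$
A(y)=\{Q_t\hat x: t\in\Theta\},\qquad \hat x=Q_{\hat\theta}^{-1}y. \tag{1.1}
$$

Their main result is that, to second order in moderate deviations, these contours form a partition and the partition is ancillary. For a vector parameter this holds even when the tangent vectors $V=\partial Q_t\hat x/\partial t|_{t=\hat\theta}$ violate the Frobenius conditions.

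Approximate ancillaries of fixed dimension had been studied through Edgeworth expansions by Cox [2] and Skovgaard [9]. The tangents $V$ come from Fraser and Reid [7]; Davison and Reid [3] review that theory at a heuristic level. The only verification of (1.1) that we know is the one in [6]. It re-expresses the coordinates to remove a cross Hessian and reduces a vector parameter to scalar ones along lines. It then uses conditional Normal limits to obtain first derivative ancillarity, and moves the expansion point to reach moderate deviations.

We instead integrate along the contours. The ingredients have precedents. The observed maximum likelihood surface indexes the contours in [6], and Laplace integration is used to place an ancillary density on that surface in [7, 8]. Our exact density is of the kind found in [1, 5, 10], and fixing a coefficient by normalization is familiar from saddlepoint work such as [4]. What we add is the observation that a lower bound for the integral suffices, and that this bound requires no coefficient to be calculated.

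In [6] the model is assumed regular and asymptotic, without a list of conditions or a formal theorem. We make the assumptions explicit as follows. Let $\Theta$ be an open ball in $\mathbb R^p$. The response has $N>p$ independent coordinates, usually $N=n$. Its density $f(y;\theta)$ is positive on a product $\mathcal Y$ of open intervals, and the density and quantile functions are jointly smooth in variable and parameter. Put $\ell=n^{-1}\log f$, and let subscripts on $\ell$ denote derivatives. The map $Q_rQ_s^{-1}$ moves data from parameter value $s$ to value $r$, so

$$
\Lambda(s,r,t,u,\theta;y)=\ell(\theta;Q_uQ_t^{-1}Q_rQ_s^{-1}y)
$$

is the average log-likelihood after two such moves. Let $B(y)$ be the supremum over $\Theta^5$ of the absolute values of its parameter derivatives of orders one to four. We assume that there are constants $\kappa,\beta>0$ such that, for all $n$ and $\theta$:

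- **(R1)** $E_\theta\ell_\theta(\theta;y)=0$ and $-E_\theta\ell_{\theta\theta}(\theta;y)\ge\kappa I$.
- **(R2)** $E_\theta B\le\beta$ and $P_\theta(B>\beta)\le\beta/n$.
- **(R3)** Each derivative of $\Lambda$ of order one to three at $(\theta,\dots,\theta)$ has $P_\theta$-variance at most $\beta/n$.

These follow from moment bounds of Cramér's type (Example 1). As usual in local theory, $\hat\theta$ is the maximizer near the parameter value under study, here within distance $2\delta$. It is the global maximizer whenever the latter lies that close.

**Theorem.** *Assume* (R1)–(R3). *For every $\delta>0$ that is sufficiently small in terms of $p,\kappa,\beta$, there is a constant $C=C(p,\kappa,\beta,\delta)$ with the following property. Take any $n$ and any centre $\theta_0\in\Theta$ more than $3\delta$ from the boundary, and choose the reference variable so that $Q_{\theta_0}$ is the identity. Then the set $M=M(\theta_0)$ defined in Section 4 consists of points with $\hat\theta=\theta_0$, and the following hold.*

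**(a) Partition.** *The pieces $\{Q_ra:|r-\theta_0|<\delta\}$ of the contours $A(a)$, $a\in M$, are disjoint. Their union $\Omega$ has $P_{\theta_0}(\Omega)\ge1-C/n$.*

**(b) Reproduction.** *The contour of any point $y=Q_ra$ of such a piece agrees with $A(a)$ to second order: for $|u|\le\delta$ and each coordinate $k$,*

$$
|(Q_{\hat\theta+u}\hat x-Q_{r+u}a)_k|\le C H_k\,|u|\,|r-\theta_0|\,\{|r-\theta_0|+d(a)\}. \tag{1.2}
$$

*Here $d\ge0$ satisfies $E_{\theta_0}\{d(a)^2;\Omega\}\le C/n$. The smoothness constant $H_k=H_k(y_k)$ is the largest norm of $\partial^2(Q_{s+u}Q_s^{-1}y)_k/\partial s\,\partial u$ over $|s-\theta_0|\le2\delta$, $|u|\le\delta$.*

**(c) Ancillarity.** *Let $a(y)$ label the piece containing $y$, with $a(y)=*$ outside $\Omega$. For all $\theta\in\Theta$ and all measurable $S$,*

$$
|P_\theta\{a(y)\in S\}-P_{\theta_0}\{a(y)\in S\}|\le C(n^{-1}+|\theta-\theta_0|^2). \tag{1.3}
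$$

**(d) The observed contour.** *If the true parameter is more than $4\delta$ from the boundary, then the data $y^0$ lie in $M(\hat\theta^0)$ with probability at least $1-C/n$. With centre $\hat\theta^0$, the piece through the data is then exactly a piece of $A(y^0)$, with tangents $V$.*

In moderate deviations, $u$, $r-\theta_0$ and $\theta-\theta_0$ are $O(n^{-1/2})$. The bound (1.2) is then of order $n^{-3/2}$, which is $n^{-1}$ in the standardized coordinates of [6], and (1.3) is $O(n^{-1})$. These are the two assertions of [6].

Section 2 shows the idea on the circle model, and Section 3 checks the conditions in examples. Section 4 sets up notation and two facts from calculus. Section 5 contains the proof and Section 6 some discussion.

## 2. The circle model

Let $y$ be Normal in the plane with mean $(\cos\theta,\sin\theta)'$ and variance $I/n$, and take $\theta_0=0$. The points with $\hat\theta=0$ have the form $(1+\alpha,0)'$, and the contour through such a point is $(\alpha+\cos r,\sin r)'$. Changing variables to $(\alpha,r)$ gives the density of the label $\alpha$ as

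$$
\frac n{2\pi}e^{-n\alpha^2/2}\int_{-\delta}^{\delta}e^{nL(r,\theta)}\cos r\,\mathrm dr,
\qquad L(r,\theta)=\cos(r-\theta)-1-\alpha(\cos r-\cos\theta).
$$

Only the integral involves $\theta$. Its size is governed by the peak height of $e^{nL}$ and by a slowly varying factor that accounts for the width of the peak and the Jacobian. At $\theta=0$ the height is one. At any other $\theta$ in the range it is at least one, because $L(\theta,\theta)=0$. The slowly varying factor changes by almost the same proportion on every contour. Hence the contours can only lose probability all together, and total probability forbids that. Section 5 makes this argument precise in general.

The example also shows that the term $|\theta-\theta_0|^2$ in (1.3) is needed. We have $\alpha=y_1-(1-y_2^2)^{1/2}$, so for small fixed $\theta$ the variable $n^{1/2}\alpha$ has a limiting Normal distribution with mean zero and variance $1+\tan^2\theta$.

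## 3. Some examples

**Example 1 (Independent sampling).** Let $N=n$, so that $\Lambda$ is an average of $n$ independent terms. Suppose the derivatives of orders one to four of the $k$th term are bounded by $B_k(y_k)$, with $n^{-1}\sum E_\theta B_k^2\le\lambda^2$. Then $B\le n^{-1}\sum B_k$. This average has mean at most $\lambda$, and both it and the derivatives in (R3) have variance at most $\lambda^2/n$. Chebyshev's inequality gives (R2) and (R3) with $\beta=(\lambda+1)^2$.

**Example 2 (Nonlinear regression).** Let $y_k=\eta_k(\gamma)+\sigma z_k$, with $\sigma$ known or unknown and bounded away from zero. Suppose the $\eta_k$ and their first four derivatives are uniformly bounded, and that $n^{-1}\sum\nabla\eta_k\nabla\eta_k'$ is uniformly positive definite. Each move is affine in $y_k$, so the standardized residual $w$ entering $\Lambda$ has parameter derivatives $O(1+|w|)$.

For Normal errors, Example 1 applies with $B_k$ a multiple of $1+y_k^2$. For Student or Cauchy errors, the $j$th derivative of the log density is $O\{(1+|w|)^{-j}\}$, and $B_k$ can be taken constant. Condition (R1) holds in each case. The location-scale model is the case $\eta_k(\gamma)=\gamma$.

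**Example 3 (Failure of the Frobenius conditions).** Let $y$ be Normal with mean $\eta(\theta)$ and variance $I/n$ in a fixed dimension, where $\eta$ is a smooth immersion on a neighbourhood of the closure of $\Theta$. The derivatives of $\Lambda$ are affine in $y$ with bounded coefficients, and (R1)–(R3) follow. This covers Section 2.

Now take $\eta=(\theta_1,\theta_2,\theta_1^2/2,\theta_1\theta_2)'$. The tangent fields are $v_j(y)=(\partial\eta/\partial\theta_j)(\hat\theta)$. At $y=(0,0,\alpha,0)'$, with $\alpha$ small and nonzero, they are the first two coordinate vectors, and $\mathrm d\hat\theta=(\mathrm dy_1/(1-\alpha),\mathrm dy_2)'$. Hence

$$
[v_1,v_2]=(0,0,0,\alpha/(1-\alpha))',
$$

which lies outside their span. The theorem applies although no foliation has these tangents everywhere.

## 4. Typical points and two tools

Translate the parameter so that $\theta_0=0$; thus $Q_0$ is the identity. Constants $C_0$ depend only on $p,\kappa,\beta$. Constants $C$ and $\varepsilon$, and those implied by $O(\cdot)$, may also depend on $\delta$.

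For a point $x$, which we often suppress, define

$$
G(r,t,\theta;x)=\ell(\theta;Q_t^{-1}Q_rx),\qquad
L(r,\theta;x)=\ell(\theta;Q_rx)-\ell(r;Q_rx).
$$

Thus $G(r,t,\theta)=\Lambda(0,r,t,0,\theta)$ and $L(r,\theta)=G(r,0,\theta)-G(r,0,r)$. Let $D(x)$ list the derivatives of $G$ of orders one to three at the origin, and put

$$
\bar D=E_0D,\qquad d(x)=|D(x)-\bar D|.
$$

By (R3), $E_0d^2\le C_0/n$.

Write $i=-E_0\ell_{\theta\theta}(0;y)\ge\kappa I$. At the origin,

$$
E_0G_\theta=0,\qquad E_0G_{\theta\theta}=-E_0G_{\theta r}=E_0G_{\theta t}=E_0L_{rr}=-i. \tag{4.1}
$$

Indeed, $Q_r$ carries $P_0$ to $P_r$, so (R1) gives $E_0G_\theta(r,0,r)=0$ for all $r$. Differentiating, with $B$ as dominating function, gives $E_0G_{\theta r}=i$. Since $G(r,r,\theta)$ is free of $r$, we have $G_{\theta t}=-G_{\theta r}$ at the origin. Finally, $L_{rr}=-G_{\theta\theta}-G_{\theta r}-G_{r\theta}$ there.

Call $x$ *typical* if $d(x)\le\delta$ and the derivatives of $G$ of orders one to four are bounded by $\beta$ on $\Theta^3$. For typical $x$ and arguments of norm at most $2\delta$, the matrices in (4.1) are within $C_0\delta$ of their means at the origin. We take $\delta$ so small that, in operator norm,

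$$
G_{\theta\theta},\quad -G_{\theta r},\quad G_{\theta t},\quad L_{rr}\quad\text{are within }\kappa/2\text{ of }-i. \tag{4.2}
$$

The set in the theorem is

$$
M=\{a\in\mathcal Y: a\text{ is typical and }\ell_\theta(0;a)=0\}.
$$

For $a\in M$, the log-likelihood is strictly concave on $|\theta|\le2\delta$ by (4.2), so $\hat\theta(a)=0$.

We use two standard facts, whose short proofs show the uniformity we need.

**Roots.** *Let $F$ be a smooth map from the ball $|t-c|\le\rho$ to $\mathbb R^p$, with derivative within $\kappa/2$ of $-i$. Then $F$ is one-to-one. If $|F(c)|<\kappa\rho/4$, it has a zero within $2|F(c)|/\kappa$ of $c$.*

Integration along a segment gives $|F(s)-F(t)|\ge\kappa|s-t|/2$. Under the stated bound, $|F|$ is therefore larger on the boundary than at $c$. It has an interior minimum, which is a zero because the derivative is invertible. The same inequality bounds the distance to $c$.

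**Laplace's formula.** *On $|r|<\delta$, let $\phi$ have bounded derivatives of orders two to four, Hessian at most $-\kappa I/2$, and a maximum at $r^*$ with $|r^*|\le\delta/2$. Let $w>0$ be bounded away from zero and bounded together with its first two derivatives. Then, with $j=-\phi_{rr}(r^*)$,*

$$
\int_{|r|<\delta}e^{n\phi}w\,\mathrm dr=(2\pi/n)^{p/2}e^{n\phi(r^*)}\,w(r^*)(\det j)^{-1/2}\{1+O(n^{-1})\}, \tag{4.3}
$$

*where the error depends only on $p,\kappa,\delta$ and the bounds.*

To see this, put $r=r^*+n^{-1/2}z$. Both $n\{\phi(r)-\phi(r^*)\}$ and $-z'jz/2$ are at most $-\kappa|z|^2/4$, so Taylor's theorem gives

$$
e^{n\{\phi(r)-\phi(r^*)\}}w(r)=e^{-z'jz/2}\{w(r^*)+n^{-1/2}q(z)\}+O\{n^{-1}(1+|z|^6)e^{-\kappa|z|^2/4}\},
$$

where $q$ is an odd cubic polynomial with bounded coefficients. The range of $z$ contains the ball of radius $\delta n^{1/2}/2$. The odd term integrates to zero on that ball, and everything outside it contributes an exponentially small amount.

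## 5. Verifying the partition and its ancillarity

Steps (1a)–(1d) prove parts (a), (b) and (d). Steps (2a)–(2c) prove part (c).

**(1a)** *The pieces are disjoint.* Suppose $Q_ra=Q_t\tilde a$, with $a,\tilde a\in M$ and $|r|,|t|<\delta$. Then

$$
G_\theta(r,t,0;a)=\ell_\theta(0;\tilde a)=0=G_\theta(r,r,0;a).
$$

By (4.2), the map $G_\theta(r,\cdot\,,0;a)$ is one-to-one. Hence $t=r$ and $\tilde a=a$. Also $M$ is closed in $\mathcal Y$, so $(a,r)\mapsto Q_ra$ is a continuous injection on a $\sigma$-compact set. Thus $\Omega$ and $a(y)$ are Borel.

**(1b)** *The pieces carry almost all the probability.* For a small constant $\varepsilon\le\delta$, consider the event

$$
B(y)\le\beta,\qquad d(y)\le\varepsilon. \tag{5.1}
$$

By (R2) and Chebyshev's inequality it fails with $P_0$-probability at most $C/n$. When it holds, $y$ is typical and $|\ell_\theta(0;y)|\le d(y)$. The map $t\mapsto G_\theta(0,t,0;y)$ therefore has a zero $\tau$ with $|\tau|\le C_0d(y)$.

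Put $a=Q_\tau^{-1}y$. Then $\ell_\theta(0;a)=0$ and $G(r,t,\theta;a)=\Lambda(\tau,r,t,0,\theta;y)$. So $a$ inherits the derivative bound $\beta$, and

$$
d(a)\le d(y)+C_0|\tau|\le C_0d(y).
$$

For small $\varepsilon$, it follows that $a\in M$ and $y=Q_\tau a\in\Omega$. Since $d(a)\le\delta$ on the rest of $\Omega$, we obtain

$$
P_0(\Omega^c)\le C/n,\qquad E_0\{d(a)^2;\Omega\}\le C/n. \tag{5.2}
$$

This proves (a).

**(1c)** *Each point reproduces its contour.* Let $y=Q_ra$, with $a\in M$ and $|r|<\delta$. Its score at $r$ is $G_\theta(r,0,r;a)$. As a function of $r$ this vanishes at $0$, where by (4.1) its derivative has norm at most $C_0d(a)$. Hence

$$
|\ell_\theta(r;y)|\le C_0|r|\{|r|+d(a)\}\le2C_0\delta^2.
$$

For small $\delta$ this is less than $\kappa\delta/4$. The score thus has a zero $\hat\theta$ in the ball of radius $\delta$ about $r$, with

$$
|\hat\theta-r|\le C_0|r|\{|r|+d(a)\}.
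$$

By concavity, $\hat\theta$ is the maximizer on $|\theta|\le2\delta$.

Now let $\psi(s,u)=Q_{s+u}Q_s^{-1}y$. Since $\psi(s,0)=y$ for all $s$,

$$
Q_{\hat\theta+u}\hat x-Q_{r+u}a=\psi(\hat\theta,u)-\psi(r,u)-\psi(\hat\theta,0)+\psi(r,0).
$$

The $k$th coordinate of this double difference is at most $H_k|u||\hat\theta-r|$ in absolute value. This proves (b).

**(1d)** *The data are typical at their own centre.* Let $0$ be the true value and suppose (5.1) holds. The score has a zero $c=\hat\theta(y)$ with $|c|\le C_0d(y)$, which is less than $\delta$ for small $\varepsilon$. With centre $c$, the function $G$ becomes $\Lambda(c,r,t,c,\theta;y)$. It keeps the derivative bound $\beta$, and its list $D$, now evaluated at $r=t=\theta=c$, changes by at most $C_0|c|$.

For fixed $c$, the $P_c$-distribution of this function is the $P_0$-distribution of $\Lambda(0,r,t,c,\theta;y)$. Since $E_0B\le\beta$, the mean $\bar D$ also changes by at most $C_0|c|$. The new value of $d$ is therefore at most $C_0\varepsilon$. For small $\varepsilon$ we have $y\in M(c)$, which proves (d).

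**(2a)** *The probability on a contour.* For $a\in M$, put

$$
R=\frac{\partial\ell_\theta(0;x)}{\partial x}\Big|_{x=a},\qquad
J=\frac{\partial Q_rx}{\partial x}\Big|_{x=a},\qquad
U=J^{-1}\frac{\partial Q_ra}{\partial r}.
$$

The chain rule gives $RU=G_{\theta r}(r,r,0;a)$; call this $p\times p$ matrix $K(r)$. By (4.2), $\det K(r)\ge(\kappa/2)^p$. In particular $R$ has rank $p$, so near $a$ the equation $\ell_\theta(0;x)=0$ defines a smooth surface with tangent space $\ker R$.

The differential of $(a,r)\mapsto Q_ra$ sends $(v,h)\in\ker R\times\mathbb R^p$ to $J(v+Uh)$. The rows of $(RR')^{-1/2}R$ are an orthonormal basis for the normal space, so the Jacobian is

$$
|\det J|\,\det K(r)\,\det(RR')^{-1/2}.
$$

Since $Q_r$ carries $P_0$ to $P_r$, we have $f(Q_ra;r)|\det J|=f(a;0)$, and hence

$$
f(Q_ra;\theta)|\det J|=f(a;0)e^{nL(r,\theta)}.
$$

By (1a) we may change variables, obtaining for $S\subset M$

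$$
P_\theta\{a(y)\in S\}=\int_Sm_\theta(a)\,\mu(\mathrm da),\qquad
m_\theta(a)=\int_{|r|<\delta}e^{nL(r,\theta)}\det K(r)\,\mathrm dr. \tag{5.3}
$$

Here $\mu$ is surface measure weighted by $f(a;0)\det(RR')^{-1/2}$, and it is free of $\theta$.

**(2b)** *No contour loses more than a common factor.* We may assume that $n$ is large and that $|\theta|\le\varepsilon$ for a small constant $\varepsilon<\delta$, since otherwise (1.3) holds on enlarging $C$.

We have $L_r(0,0)=-\ell_\theta(0;a)=0$, and so $|L_r(0,\theta)|\le C_0|\theta|$. By (4.2), $L(\cdot\,,\theta)$ is concave on $|r|<\delta$ and has a maximizer $r_\theta$ with $|r_\theta|\le\delta/2$ and $r_0=0$. Formula (4.3) gives

$$
m_\theta(a)=(2\pi/n)^{p/2}\exp\{nL(r_\theta,\theta)+\chi(\theta)+O(n^{-1})\},
$$

where

$$
\chi(\theta)=\log\det K(r_\theta)-\tfrac12\log\det\{-L_{rr}(r_\theta,\theta)\}.
$$

The term multiplied by $n$ is smallest at $\theta=0$, because

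$$
L(r_\theta,\theta)\ge L(\theta,\theta)=0=L(r_0,0). \tag{5.4}
$$

For $\chi$, implicit differentiation gives $\partial r_\theta/\partial\theta=-L_{rr}^{-1}L_{r\theta}$. Thus the first two derivatives of $\chi$ are polynomials in the entries of $K^{-1}$ and $L_{rr}^{-1}$ and in the derivatives of $G$ of orders one to four. In particular they are bounded.

The gradient at $0$ uses only orders up to three, so it is a fixed rational function $\Gamma$ of $D(a)$. Along the segment from $D(a)$ to $\bar D$, the entries are bounded by $\beta$, and the two inverses stay bounded by (4.1) and (4.2). Hence $\Gamma(D(a))=b+O\{d(a)\}$, where $b=\Gamma(\bar D)$ does not depend on $a$. Therefore

$$
\chi(\theta)-\chi(0)=b'\theta+O\{d(a)|\theta|+|\theta|^2\}.
$$

Write $\omega=n^{-1}+|\theta|^2$. Combining this with (5.4), $2d|\theta|\le d^2+|\theta|^2$ and $e^z\ge1+z$, we obtain

$$
m_\theta(a)\ge m_0(a)\{1+b'\theta-C\omega-Cd(a)^2\}. \tag{5.5}
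$$

**(2c)** *Total probability is one.* Integrating (5.5) and using (5.2) gives, for $S\subset M$,

$$
P_\theta\{a(y)\in S\}\ge(1+b'\theta)P_0\{a(y)\in S\}-C\omega. \tag{5.6}
$$

Take $S=M$. The left side is at most one and $P_0(\Omega)\ge1-C/n$, so $b'\theta\le C\omega$. The same holds for $-\theta$, whence $|b'\theta|\le C\omega$. Now (5.6) reads

$$
P_\theta\{a(y)\in S\}\ge P_0\{a(y)\in S\}-C\omega.
$$

This extends to sets containing $*$, because $P_0(\Omega^c)\le C/n$. Applied to the complement of $S$, it gives the reverse inequality. This proves (c) and completes the proof of the theorem. $\square$

## 6. Discussion

**(i)** *On the Frobenius conditions.* No vector field is integrated in the proof. The contours issue from the single surface $M$, and their disjointness is the uniqueness of a root. The cross Hessian and the curvature vectors, which [6] handles by re-expression and orthogonalization, need no separate treatment. In the exponent they are covered by (5.4), and in the remaining factor by $b$, which is never evaluated. For this reason the dimension of the parameter makes no difference.

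**(ii)** *On the conditional model.* Step (2a) gives the exact conditional density of the position $r$ on a piece as $e^{nL(r,\theta)}\det K(r)/m_\theta(a)$. The Jacobian needed for simulation, which Section 6 of [6] does not pursue for vector parameters, thus requires only a $p\times p$ determinant.

**(iii)** *On independence.* Sections 4 and 5 use only (R1)–(R3) and the fact that the $Q_\theta$ are smoothly varying diffeomorphisms carrying a fixed distribution to $P_\theta$. Independent coordinates provide a natural choice of $Q_\theta$ and an easy check of the conditions. The theorem holds equally for any other data generating equation with these properties, with $H_k$ then depending on the whole of $y$.
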